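# Federated Submodular Maximization with One Visit per Client: The Sharp Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated algorithms for submodular maximization assume that the server can call its clients back or sample them at random. We ask what can be achieved when it can do neither: each of $n$ clients comes online once, in an order that the server does not control. For monotone submodular clients and a matroid constraint on $m$ elements, we show that the best approximation ratio is
$$(1\pm o(1))\max\Big\{\frac1n,\ \frac{\ln\ln m}{\ln m}\Big\}.$$
The first term is attained by letting a random client decide. The second is attained by a polynomial-time algorithm that exchanges $\tilde O(m)$ bits with each client. The impossibility result holds under a cardinality constraint, with unlimited computation and $2^{m^{o(1)}}$ bits per client. To obtain its leading constant, we construct a dense analogue of the matroids of Balcan and Harvey.

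## 1. Introduction

Many learning tasks ask for a small set of items that serves a whole population, such as a catalogue of movies or a list of facility sites. A user typically gains less from a new item when more items are already present. Formally, the user's utility $f:2^E\to\mathbb R_{\ge0}$ is *submodular*: for $S\subseteq T\subseteq E$ and $e\notin T$,
$$f(S\cup\{e\})-f(S)\ \ge\ f(T\cup\{e\})-f(T).\tag{1}$$
In the federated setting, these utilities stay on the users' devices and a server learns about them through messages.

**Problem definition and setting.** There are $n$ clients, and client $i$ holds a monotone submodular function $f_i$ on a ground set $E$ of size $m$. Given a public matroid $\mathcal M=(E,\mathcal I)$ of rank $r$, the server aims to approximate
$$\mathtt{OPT}=\max_{S\in\mathcal I}F(S),\qquad F(S)=\frac1n\sum_{i=1}^n f_i(S).\tag{2}$$

**Client participation.** Rafiey, Namani and Charalambides (2025) solve (2) within a factor $1-1/e-\varepsilon$ by drawing a uniform sample of clients in every round. In a large population, hardly any client is then needed twice. They also stress that the server has no say over when devices are reachable. These two features are in tension. If availability depends on time zones or habits, the clients online at a given moment are not a uniform sample. This raises our question.

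*How well can (2) be solved if every client is reachable only once, in an arbitrary order?*

In a *one-visit protocol*, the clients appear in the order $1,\dots,n$. During its visit, a client may exchange any number of messages with the server, and then it leaves for good. After the last visit, the server outputs one set $S\in\mathcal I$. The protocol may be randomized. It has ratio $\alpha$ if $\mathbb E[F(S)]\ge\alpha\,\mathtt{OPT}$ on every input.

**Bit complexity.** The bit complexity $B$ is the largest total number of bits that a client sends. With exponentially many bits, a client could upload its entire function. With fewer, it must decide what to report before anyone knows which sets the later clients will favor.

### 1.1. Our contributions

- We give a polynomial-time one-visit protocol with ratio $(1-o(1))\ln\ln m/\ln m$ for every matroid (Theorem 3.1). The ratio does not depend on $n$ or on the range of the function values.
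- We prove that the better of this protocol and a random dictator is optimal, including the leading constant (Theorem 4.2). Raising the bit complexity from $\tilde O(m)$ to $2^{m^{o(1)}}$ therefore changes the optimal ratio only by a factor $1+o(1)$.
- We construct large families of sets of density about $\varepsilon^{1+1/t}$, for any fixed $t$. A submodular function can give each of these sets, independently, either full value or at most an $\varepsilon$ fraction of it (Theorem 4.1). The sets of Balcan and Harvey (2018) have density about $\varepsilon^2$.

| Method | Clients | Local functions | Ratio | Bits per client |
|---|---|---|---|---|
| Rafiey et al. (2025) | sampled uniformly | submodular | $1-1/e-\varepsilon$ | tunable |
| Sketches of Goemans et al. (2009) | one visit | submodular | $\tilde\Omega(1/\sqrt m)$ | polynomial |
| Buchbinder et al. (2012) | one visit | weighted rank | $\Omega\big(1/(\log^2 n\log m\log f_{\rm ratio})\big)$ | polynomial |
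| Theorem 3.1 | one visit | submodular | $(1-o(1))\frac{\ln\ln m}{\ln m}$ | $\tilde O(m)$ |
| Theorem 4.2 (impossibility) | one visit | submodular | $\le(1+o(1))\max\{\frac1n,\frac{\ln\ln m}{\ln m}\}$ | $2^{m^{o(1)}}$ |

Table 1: Guarantees for (2). The parameter $f_{\rm ratio}$ is twice the ratio of the largest to the smallest nonzero singleton value.

### 1.2. Related work

The federated algorithms of Rafiey (2024) and Rafiey et al. (2025) need full or randomly sampled participation in each round. One can avoid this by having every client upload a sketch of its function. Goemans et al. (2009) construct sketches accurate to a factor $\tilde O(\sqrt m)$, and every polynomial-size sketch loses a factor $\tilde\Omega(m^{1/3})$ (Balcan & Harvey, 2018).

The closest algorithmic work is the online problem of Awerbuch et al. (1996) and Buchbinder et al. (2012). There, elements are chosen irrevocably and a client benefits only from those chosen by the time it leaves. Their algorithms are one-visit protocols for coverage functions and weighted matroid rank functions, respectively. Devanur et al. (2013) extend the latter to all monotone submodular functions at a further loss of $\tilde O(\sqrt m)$, and Gupta and Levin (2020) treat a covering version. The lower bounds for online maximization exploit irrevocability, so they do not apply to a server that decides at the end. Regret minimization (Golovin et al., 2014) allows a different set for each client, while (2) asks for a single set.

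Feldman et al. (2020) study one-way communication when the *elements* are divided among the players. Like them, we use a version of the chained index problem of Cormode et al. (2019). Hiding one relevant set among a very large number of candidates is also central to lower bounds for auctions (Dobzinski et al., 2014; Assadi, 2017).

## 2. Preliminaries

All local functions satisfy $f(\emptyset)=0$, and we write $f(e\mid S)=f(S\cup\{e\})-f(S)$. As in Rafiey et al. (2025), the server knows $n$ and $\lambda=\max_{i,e}f_i(\{e\})$. For vectors, $x(S)=\sum_{e\in S}x_e$, and $x\wedge y$ is the coordinatewise minimum. The notation $\tilde O$ hides factors polylogarithmic in $m$ and $n$. Every $o(1)$ refers to $m\to\infty$ and is uniform in $n$.

**Matroids.** We assume that $\mathcal M$ has no loops. Its polytope is $P=\{x\ge0: x(S)\le\mathtt{rank}(S)\text{ for all }S\}$. A set $S$ is *tight* for $x\in P$ if $x(S)=\mathtt{rank}(S)$. A union of tight sets is tight, and the largest feasible increase of one coordinate is computable in polynomial time (Schrijver, 2003).

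**Extensions.** The multilinear extension $f^{mle}(x)$ is the expected value of a set containing each $e$ independently with probability $x_e$. Given $z\in P$, pipage or swap rounding returns a random $S\in\mathcal I$ with $\mathbb E[f(S)]\ge f^{mle}(z)$ for every monotone submodular $f$, without access to $f$ (Călinescu et al., 2011; Chekuri et al., 2010).

For $y\in\mathbb R^E_{\ge0}$, let $R(y)$ contain each $e$ independently with probability $1-\exp(-y_e)$. Put $\tilde f(y)=\mathbb E[f(R(y))]$ and
$$g^f_e(y)=\int_0^1\mathbb E\big[f(e\mid R(sy))\big]\,ds .$$
These are the prices of Aumann and Shapley (1974) for $\tilde f$ at $y$.

## 3. One visit with low bit complexity

Algorithm 1 keeps a counter $G_e$, which accumulates the prices reported for $e$. It also keeps a point $x\in P$ whose coordinates grow like $\exp(G_e/\theta)$ until a tight set stops them. This growth rule comes from Buchbinder et al. (2012). The new ingredient is that clients report prices at a point $y\approx\Lambda x$, which runs ahead of $x$ and need not be feasible.

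**Role of $\Lambda$.** Consider a cardinality constraint and a well-chosen scale $\theta$. A coordinate climbs from roughly $1/m$ to $1$ while its counter gains $\theta\ln m$. This suggests a bound of about $r\theta\ln m$ on $n\,\mathtt{OPT}$.

A reported price certifies value for the final solution whenever $y_e$ is already above the final value of $x_e$. That period lasts for $\theta\ln\Lambda$ units of the counter, so the solution is worth about $r\theta\ln\Lambda$. Running ahead adds $O(r\theta\Lambda)$ to the bound on the optimum. We therefore take $\Lambda$ slightly below $\ln m$.

**Choice of scales.** Different parts of a matroid may need different scales. We maintain one point per scale and merge these points from the largest scale down, as Crouch and Stubbs (2014) do for weighted matchings. Normalize $\lambda=1$, let $m$ be sufficiently large, and set
$$\gamma=\frac1{\ln\ln m},\quad \Lambda=\lceil\gamma^2\ln m\rceil,\quad \beta=\frac1{\lceil\Lambda^2m/\gamma\rceil},\quad L=\ln\frac2\beta,\quad H=\Big\lceil\frac{rL}\gamma\Big\rceil,\quad \zeta=\frac{\gamma}{3\Lambda mn}.$$
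The scales are $\theta_j=(1+\gamma)^j/H$ for $0\le j\le J$, where $J$ is the first index with $\theta_J\ge2n$. Between steps of the algorithm, we call $e$ *blocked at level $j$* if $x^j_e<\beta\lfloor\exp(G_e/\theta_j)\rfloor$.

---

**Algorithm 1** One-visit federated submodular maximization

1. Set $G\leftarrow\mathbf 0$ and $x^j\leftarrow\beta\mathbf 1$ for all $j$.
2. For $i=1,\dots,n$, client $i$ downloads $(G,x^0,\dots,x^J)$, performs the following *step* $H$ times, and uploads the result.
   - For each $e$, let $j(e)$ be the lowest level at which $e$ is not blocked. Set $y_e\leftarrow\Lambda\beta\exp(G_e/\theta_{j(e)})$.
   - By sampling, find $\hat g\ge0$ with $g^{f_i}_e(y)-\zeta\le\hat g_e\le g_e^{f_i}(y)$ for all $e$. Set $G\leftarrow G+\hat g/H$.
   - For each $j$ and $e$ in turn, raise $x^j_e$ as far as possible subject to $x^j\in P$ and $x^j_e\le\beta\lfloor\exp(G_e/\theta_j)\rfloor$.
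3. The server forms $\bar x^j$ from $x^j$ by zeroing all coordinates smaller than $\Lambda\beta$.
4. Set $z\leftarrow\mathbf 0$. For $j=J,\dots,0$ and each $e$ with $z_e<\bar x^j_e$, raise $z_e$ as far as possible subject to $z\in P$ and $z_e\le\bar x^j_e$.
5. Round $z$ to $S\in\mathcal I$ and output $S$.

---

**Theorem 3.1 (Approximation guarantee).** *For every matroid and every sequence of monotone submodular clients, Algorithm 1 returns $S\in\mathcal I$ with*
$$\mathbb E[F(S)]\ge(1-o(1))\frac{\ln\ln m}{\ln m}\,\mathtt{OPT}.$$
*It runs in polynomial time, given value and independence oracles. Each client sends and receives $\tilde O(m)$ bits.*

## 4. Longer messages do not help

The hard instance has $p$ clients with nested supports $X_1\supset\dots\supset X_p$. Client $i$ knows that the next support will be one of a huge number of candidates. For each candidate it holds a key, and the elements of that candidate with a wrong key are together almost worthless to it. The keys of the true candidates agree across clients.

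A client cannot upload all its keys, and the relevant one is identified only after it has left. Without the common key, an element is useful to essentially one client, which gives ratio $1/p$.

For this to work, "almost worthless" must mean a fraction $\varepsilon\ll1/p$ of the optimum. If each support is a $1/q$ fraction of the previous one, then $m\approx q^p$. Matching Theorem 3.1 thus requires $q$ close to $1/\varepsilon$. The construction of Balcan and Harvey (2018) has $q\approx\varepsilon^{-2}$ and would lose a factor of two. The next theorem removes this loss. For a word $c\in[q]^k$, let $A_c=\{(b,c(b)):b\in[k]\}$.

**Theorem 4.1 (Dense families).** *For every integer $t\ge2$ there is a constant $C$ such that the following holds for all $\varepsilon\in(0,1]$ and integers $M\ge2$. There are integers $q\le C\varepsilon^{-1-1/t}$ and $k\le C\varepsilon^{-3t}\ln M$, and a code $\mathcal C\subseteq[q]^k$ of size $M$, such that for every $\mathcal L\subseteq\mathcal C$ some monotone submodular $h$ on $[k]\times[q]$ satisfies $0\le h(S)\le|S|$ and*
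$$h(A_c)\le\varepsilon k\quad(c\in\mathcal L),\qquad h(A_c)=k\quad(c\in\mathcal C\setminus\mathcal L).$$

A key that is hard to guess needs more than $p$ possible values, and checking such a key after every client would enlarge $q$ again. We use two keys instead. A short key is checked after every client, and a long key after every $t$ clients.

**Theorem 4.2 (Impossibility).** *Let $B=B(m)\le2^{m^{o(1)}}$ and $\delta>0$. For all sufficiently large $m$ and every $n$, there is an $r$ such that, under the constraint $|S|\le r$, every one-visit protocol of bit complexity $B$ has ratio at most*
$$(1+\delta)\max\Big\{\frac1n,\frac{\ln\ln m}{\ln m}\Big\}.$$
*Computation, server memory and server messages are unrestricted.*

If a uniformly random client names its own best independent set, then $\mathbb E[F(S)]\ge n^{-2}\sum_i\max_{S'\in\mathcal I}f_i(S')\ge\mathtt{OPT}/n$. This uses at most $m$ bits, though not polynomial time. Together with Theorems 3.1 and 4.2, it determines the optimal ratio.

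**Corollary 4.3.** *For every bit budget between the $\tilde O(m)$ of Theorem 3.1 and $2^{m^{o(1)}}$, the optimal worst-case ratio of one-visit protocols is $(1\pm o(1))\max\{1/n,\ln\ln m/\ln m\}$. This holds both for matroid constraints and for cardinality constraints.*

## 5. Conclusion and discussion

When the server can neither sample nor recall its clients, a constant approximation is impossible, and we have determined the loss up to a factor $1+o(1)$.

**Privacy.** Algorithm 1 shows the server the state after each visit, so it does not meet the aggregate-only requirement of Rafiey et al. (2025). Theorem 4.2 continues to hold under that restriction.

**Open questions.** Our bounds are worst-case over $r$. We do not know the optimal ratio when $r$ is very small compared with $m$, or when each client can visit a few times.

## Impact Statement

This work is theoretical. It shows that guarantees proved under uniform client sampling can fail under biased availability for reasons that no protocol of moderate bit complexity can overcome.

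## References

Assadi, S. Combinatorial auctions do need modest interaction. In *EC*, 2017.

Aumann, R. J. and Shapley, L. S. *Values of Non-Atomic Games*. Princeton University Press, 1974.

Awerbuch, B., Azar, Y., Fiat, A., and Leighton, T. Making commitments in the face of uncertainty: How to pick a winner almost every time. In *STOC*, 1996.

Balcan, M.-F. and Harvey, N. J. A. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 2018. arXiv:1008.2159.

Buchbinder, N., Naor, J., Ravi, R., and Singh, M. Approximation algorithms for online weighted rank function maximization under matroid constraints. In *ICALP*, 2012. arXiv:1205.1477.

Călinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

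Cormode, G., Dark, J., and Konrad, C. Independent sets in vertex-arrival streams. In *ICALP*, 2019.

Crouch, M. and Stubbs, D. M. Improved streaming algorithms for weighted matching, via unweighted matching. In *APPROX*, 2014.

Devanur, N. R., Dughmi, S., Schwartz, R., Sharma, A., and Singh, M. On the approximation of submodular functions. arXiv:1304.4948, 2013.

Dobzinski, S., Nisan, N., and Oren, S. Economic efficiency requires interaction. In *STOC*, 2014.

Feldman, M., Norouzi-Fard, A., Svensson, O., and Zenklusen, R. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020.

Goemans, M. X., Harvey, N. J. A., Iwata, S., and Mirrokni, V. Approximating submodular functions everywhere. In *SODA*, 2009.

Golovin, D., Krause, A., and Streeter, M. Online submodular maximization under a matroid constraint with application to learning assignments. arXiv:1407.1082, 2014.

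Gupta, A. and Levin, R. The online submodular cover problem. In *SODA*, 2020.

Rafiey, A. Decomposable submodular maximization in federated setting. In *ICML*, 2024.

Rafiey, A., Namani, S., and Charalambides, N. Federated submodular maximization: Improved communication rounds and bit complexity. In *ICML Workshop on Collaborative and Federated Agentic Workflows*, 2025.

Razborov, A. A. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR*, 1985.

Schrijver, A. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

## A. Missing proofs

### A.1. Missing proofs from Section 3

**Lemma A.1 (Prices).** *Let $f$ be monotone submodular, $y,z\ge0$, $O\subseteq E$ and $g=g^f(y)$. Then $0\le g_e\le f(\{e\})$, and*
$$f(O)\le\langle y,g\rangle+g(O),\qquad \tilde f(z)\ge\langle z\wedge y,g\rangle .$$

*Proof.* The derivative $\partial_e\tilde f(y)=\mathbb E[f(e\mid R(y))]$ lies in $[0,f(\{e\})]$ and is nonincreasing in $y$. Hence $g^f$ is nonincreasing, $g\ge\nabla\tilde f(y)$, and $\langle y,g\rangle=\tilde f(y)$.

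The bound on $f(O)$ follows by taking expectations in $f(O)\le f(R(y))+\sum_{e\in O}f(e\mid R(y))$. For the other bound,
$$\tilde f(z)\ge\tilde f(z\wedge y)=\langle z\wedge y,g^f(z\wedge y)\rangle\ge\langle z\wedge y,g\rangle.\qquad\square$$

Assume for now that every estimate $\hat g$ has the stated accuracy. Let $U=n\,\mathtt{OPT}\ge1$. Number the steps $s=1,\dots,nH$. Let $y^s$ be the point used in step $s$, and let $\Delta^s$ be the increment of $G$. Then $0\le\Delta^s_e\le\theta_0$, and at all times
$$G_e\le\sum_if_i(\{e\})\le\min\{n,U\}.$$
In particular $\exp(G_e/\theta_J)<2$. So no element is ever blocked at level $J$, and $j(e)$ is well defined. The update rule gives three facts that hold between steps.

1. We always have $x^j_e\le\beta\exp(G_e/\theta_j)$.
2. If $e$ is not blocked at level $j$, then $\beta\exp(G_e/\theta_j)\le2x^j_e\le2$. In particular $y_e\le2\Lambda x_e^{j(e)}\le2\Lambda$.
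3. If $e$ is blocked at level $j$, it lies in a tight set of $x^j$. Coordinates never decrease, so $x^j_e$ has reached its final value.

Define $\Phi=\sum_j\gamma\theta_j\,\bar x^j(E)$. The next two lemmas compare the optimum and the output with $\Phi$.

**Lemma A.2.** $\ (1-4\gamma)\,U\le\big(\frac L{1-\gamma}+\frac{6\Lambda}\gamma\big)\Phi.$

*Proof.* Let $O$ be optimal. Apply Lemma A.1 in every step, divide by $H$, and sum. The estimation errors total at most $n\zeta(2\Lambda m+r)\le\gamma$. With $G$ denoting the final counters, we get
$$U\le\gamma+G(O)+\sum_s\langle y^s,\Delta^s\rangle.\tag3$$

*The counters.* Let $Z_j$ be the set blocked at level $j$ at the end. By fact 3 it is contained in a tight set, so
$$\mathtt{rank}(Z_j)\le x^j(E)\le\bar x^j(E)+m\Lambda\beta\le\bar x^j(E)+\gamma.$$
The rank is an integer, and therefore $(1-\gamma)\mathtt{rank}(Z_j)\le\bar x^j(E)$. By fact 2,
$$G_e\le L\theta_{j(e)}=L\Big(\theta_0+\sum_{j<j(e)}\gamma\theta_j\Big).$$
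Sum over $e\in O$ and use $|O\cap Z_j|\le\mathtt{rank}(Z_j)$ and $rL\theta_0\le\gamma$. This gives $G(O)\le\gamma+L\Phi/(1-\gamma)$.

*The last sum in (3).* Group the terms $y^s_e\Delta^s_e$ by the pair $(e,j)$, where $j$ is the value of $j(e)$ in step $s$.

If $\bar x^j_e=0$, fact 2 gives $y_e^s\le2\Lambda^2\beta\le2\gamma/m$. All such groups together contribute at most $(2\gamma/m)G(E)\le2\gamma U$.

Otherwise, let $a$ be the value of $G_e$ at the start of the last step of the group. The group is part of a left Riemann sum of the increasing function $v\mapsto\Lambda\beta\exp(v/\theta_j)$. By fact 2, its total is at most
$$\Lambda\beta\theta_j\exp\big((a+\theta_0)/\theta_j\big)\le6\Lambda\theta_j\bar x^j_e.$$
These groups contribute at most $6\Lambda\Phi/\gamma$. Substitute into (3) and use $U\ge1$. $\square$

**Lemma A.3.** $\ \sum_i\tilde f_i(z)\ge\frac{\ln\Lambda-1}{1+\gamma}\,\Phi.$

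*Proof.* Put $D_e(v)=\sum_{s:\,y^s_e\ge v}\Delta^s_e$. By Lemma A.1,
$$\sum_i\tilde f_i(z)\ge\sum_s\langle z\wedge y^s,\Delta^s\rangle=\sum_e\int_0^{z_e}D_e(v)\,dv.\tag4$$

We claim that $D_e(v)\ge\theta_j(\ln\Lambda-1)$ whenever $0<v\le\bar x^j_e$. Let $a=\theta_j\ln(\bar x^j_e/\beta)\ge\theta_j\ln\Lambda$. By fact 1, the counter $G_e$ eventually reaches $a$.

Consider a step that starts with $G_e\in[a-\theta_j\ln\Lambda,\,a)$. Then $e$ is not blocked at level $j$, since otherwise fact 3 would give $\bar x^j_e<\beta\exp(G_e/\theta_j)<\bar x^j_e$. Hence $j(e)\le j$ and
$$y_e\ge\Lambda\beta\exp(G_e/\theta_j)\ge\bar x^j_e\ge v.$$
Each step advances $G_e$ by at most $\theta_0$. These steps therefore advance it by at least $\theta_j\ln\Lambda-\theta_0$ in total, which proves the claim.

Let $\nu_j$ be the value of $z(E)$ after line 4 has processed level $j$, and let $\nu_{J+1}=0$. At that moment, let $T$ be the union of the tight sets of $z$. Outside $T$ we have $z_e\ge\bar x^j_e$, while $z(T)=\mathtt{rank}(T)\ge\bar x^j(T)$. Thus $\nu_j\ge\bar x^j(E)$.

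All mass added to $z_e$ at level $j$ lies below $\bar x^j_e$. By the claim, (4) is at least $\ln\Lambda-1$ times
$$\sum_j\theta_j(\nu_j-\nu_{j+1})=\theta_0\nu_0+\sum_{j\ge1}(\theta_j-\theta_{j-1})\nu_j\ge\frac\Phi{1+\gamma}.\qquad\square$$

*Proof of Theorem 3.1.* The price $g_e^{f_i}(y)$ is the mean of $f_i(e\mid R(sy))\in[0,1]$ for uniform $s\in[0,1]$. Take $O(\zeta^{-2}\log(mnH/\gamma))$ samples per price. By Hoeffding's inequality, with probability at least $1-\gamma$ all empirical means are accurate to within $\zeta/4$. To obtain $\hat g$, subtract $\zeta/4$, round down to a multiple of $\zeta/2$, and replace negative values by $0$. We always have $\hat g_e\le f_i(\{e\})$, so the algorithm is well defined even if an estimate fails.

Since $1-\exp(-z_e)\le z_e$, we have $f_i^{mle}(z)\ge\tilde f_i(z)$. Rounding and Lemmas A.2 and A.3 give
$$\mathbb E[F(S)]\ge(1-O(\gamma))\,\frac{\ln\Lambda-1}{L+6\Lambda/\gamma}\,\mathtt{OPT}.$$
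Here $\ln\Lambda=(1-o(1))\ln\ln m$, $L=(1+o(1))\ln m$ and $\Lambda/\gamma=o(\ln m)$.

Each $G_e\le n$ is a multiple of $\zeta/(2H)$. Each $x^j_e\le1$ is a multiple of $\beta$, because $1/\beta$ and all ranks are integers. As $J=O(\gamma^{-1}\log(nH))$, the state takes $\tilde O(m)$ bits. There are polynomially many steps, samples and coordinate increases. $\square$

### A.2. Missing proofs from Section 4

We deduce Theorem 4.2 from Theorem 4.1, which is proved in Appendix B. Fix integers $t\ge2$, $p\ge1$ and $B\ge1$, and let $M=Bt^2p^4$.

**Locks.** Take the code $\mathcal C\subseteq[q]^k$ of Theorem 4.1 for some $\varepsilon$, an integer $N$, and a *table* $T:\mathcal C\to[N]$. For $u\in[N]$, let $h_u$ be the function given by Theorem 4.1 for $\mathcal L=\{c:T(c)\ne u\}$. On $V=[k]\times[q]\times[N]$, define
$$\ell_T(S)=\min\Big\{1,\ \frac1k\sum_{u\in[N]}h_u\big(\{(b,\sigma):(b,\sigma,u)\in S\}\big)\Big\}.$$
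This function is monotone submodular. For every $S\subseteq V$ and $c\in\mathcal C$,
$$\ell_T(S)\le\frac{|S|}k,\qquad \ell_T\big(A_c\times\{T(c)\}\big)=1,\qquad \ell_T\big(A_c\times([N]\setminus\{T(c)\})\big)\le N\varepsilon.\tag5$$
We use two kinds of locks and mark the objects of the second kind with primes. Both codes have $M$ words, and
$$N=t^2,\qquad\varepsilon=\frac1{tpN},\qquad N'=tp,\qquad\varepsilon'=\frac1{tp\,qNN'}.$$

**Composition.** Given locks $\ell$ on $V$ and $\ell'$ on $V'$, define for $S\subseteq V\times V'$
$$\varphi(S)=\ell^{mle}\big((\ell'(S_v))_{v\in V}\big),\qquad S_v=\{v':(v,v')\in S\}.$$
The marginal of $(v,v')$ is $\ell'(v'\mid S_v)$ times $\partial_v\ell^{mle}$. Both factors are nonnegative and nonincreasing in $S$, so $\varphi$ is monotone submodular. Let $r=kk'$. From monotonicity and $\ell^{mle}(x)\le x(V)/k$ we obtain, for $Q\subseteq V$ and $Q'\subseteq V'$,
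$$\varphi(S)\le\frac{|S|}r,\qquad\varphi(Q\times V')\le\ell(Q),\qquad\varphi(V\times Q')\le qN\,\ell'(Q').\tag6$$
Moreover, $\varphi(Q\times Q')=1$ whenever $\ell(Q)=\ell'(Q')=1$.

**The instance.** There are $p$ clients, and client $i$ belongs to *epoch* $a(i)=\lceil i/t\rceil$. The ground set is
$$E=[k]\times[k']\times[q]^p\times[q']^{\lceil p/t\rceil}\times[N]\times[N'],$$
with elements written $e=(b,b',\sigma,\sigma',u,u')$. The constraint is $|S|\le r$. Draw the following uniformly and independently:

- *pointers* $c_1,\dots,c_p\in\mathcal C$ and $c'_1,\dots,c'_{\lceil p/t\rceil}\in\mathcal C'$;
- *keys* $\kappa\in[N]$ and $\kappa'\in[N']$;
- tables $T_i$ and $T'_i$ for each client.

To *plant* client $i$ is to overwrite $T_i(c_i)\leftarrow\kappa$ and $T'_i(c'_{a(i)})\leftarrow\kappa'$. Let $\mathcal D_i$ be the distribution in which exactly the clients $i+1,\dots,p$ are planted. The hard distribution is $\mathcal D_0$.

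Let $\varphi_i$ be the composition of $\ell_{T_i}$ and $\ell'_{T'_i}$. Define
$$X_i=\{e:\ \sigma_j=c_j(b)\text{ for all }j<i,\ \ \sigma'_a=c'_a(b')\text{ for all }a<a(i)\},$$
$$\pi_i(e)=\big((b,\sigma_i,u),(b',\sigma'_{a(i)},u')\big),\qquad f_i(S)=\varphi_i(\pi_i(S\cap X_i)).$$
Taking images preserves unions and maps an intersection into the intersection of the images. Hence $f_i$ is monotone submodular, with values in $[0,1]$. Its largest singleton value is always $1/r$, so knowing $\lambda$ reveals nothing.

**Lemma A.4 (Good sets contain the keys).** *Under $\mathcal D_0$ we have $\mathtt{OPT}=1$, and every $S$ with $|S|\le r$ satisfies*
$$F(S)\le\Psi(S,\kappa,\kappa'):=\min\Big\{1,\ \frac2{tp}+\frac1{pr}\sum_{e\in S}\big(1+t\,\mathbf 1[u=\kappa]+p\,\mathbf 1[u'=\kappa']\big)\Big\}.$$

*Proof.* For each $(b,b')$, take the element that agrees with all pointers and has $(u,u')=(\kappa,\kappa')$. These $r$ elements lie in every $X_i$. Their image under $\pi_i$ is $(A_{c_i}\times\{\kappa\})\times(A_{c'_{a(i)}}\times\{\kappa'\})$, which has value $1$ by (5).

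For the second claim, let $Q_i=A_{c_i}\times([N]\setminus\{\kappa\})$ and $Q'_i=A_{c'_{a(i)}}\times([N']\setminus\{\kappa'\})$. Call $e$ *live for $i$* if $e\in X_i$ and $\pi_i(e)\notin(Q_i\times V')\cup(V\times Q'_i)$. By subadditivity, (5) and (6),
$$f_i(S)\le N\varepsilon+qNN'\varepsilon'+\frac1r\big|\{e\in S:e\text{ is live for }i\}\big|.$$
The first two terms add up to $2/(tp)$. It remains to count the clients for which a given $e$ is live.

Since $E=X_1\supseteq\dots\supseteq X_p$, there is a last index $i^*$ with $e\in X_{i^*}$. Suppose that $e$ is live for some $i<i^*$. Then $\sigma_i=c_i(b)$, which forces $u=\kappa$. If also $a(i)<a(i^*)$, then $\sigma'_{a(i)}=c'_{a(i)}(b')$, which forces $u'=\kappa'$. An epoch has at most $t$ clients, so $e$ is live for at most $1+t\mathbf 1[u=\kappa]+p\mathbf 1[u'=\kappa']$ clients. $\square$

**Lemma A.5 (The keys stay hidden).** *Let $S$ be the output of a deterministic one-visit protocol of bit complexity $B$. The laws of $(S,\kappa,\kappa')$ under $\mathcal D_0$ and $\mathcal D_p$ are within total variation distance $1/(tp)$.*

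*Proof.* We compare $\mathcal D_{i-1}$ with $\mathcal D_i$. Write $c=c_i$, $c'=c'_{a(i)}$ and $K=(\kappa,\kappa')$, and let $\Pi$ be the transcript of visit $i$. Let $Y$ consist of the earlier transcripts and all pointers other than $c$ and $c'$.

In both distributions the earlier clients are not planted, and their supports do not involve $c$ or $c'$. So $Y$ has the same law in both and is independent of $(c,c',K,T_i,T'_i)$. Given $(Y,\Pi,c,c',K)$, the rest of the execution also has the same law in both. It therefore suffices to fix $Y$ and compare the two laws of $(\Pi,c,c',K)$.

With $Y$ fixed, $\Pi$ is a function of $(T_i,T'_i)$ with entropy at most $B$ bits. In both distributions, these tables are uniform and independent of $(c,c')$. Under $\mathcal D_i$, the pair $K$ is uniform and independent of $(\Pi,c,c')$. Under $\mathcal D_{i-1}$, it equals $(T_i(c),T'_i(c'))$. By Pinsker's inequality, the distance is at most $\sqrt{I(K;\Pi\mid c,c')}$, computed under $\mathcal D_{i-1}$.

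Identify both codes with $\mathbb Z_M$. For each shift $s$, the $M$ pairs $(T_i(v),T'_i(v+s))$ with $v\in\mathbb Z_M$ are independent. Their mutual informations with $\Pi$ thus sum to at most $B$. Averaging over $s$ and $v$ gives $I(K;\Pi\mid c,c')\le B/M$.

Summing over $i$ bounds the total distance by $p\sqrt{B/M}=1/(tp)$. $\square$

*Proof of Theorem 4.2.* Fix the coins of the protocol. Under $\mathcal D_p$ the output is independent of the keys, so
$$\mathbb E[\Psi]\le\frac2{tp}+\frac1p\Big(1+\frac tN+\frac p{N'}\Big)=\frac{1+4/t}p .$$
By Lemmas A.4 and A.5, $\mathbb E[F(S)]\le(1+5/t)/p$ under $\mathcal D_0$, where $\mathtt{OPT}=1$. After averaging over the coins, some instance has ratio at most $(1+5/t)/p$.

It remains to bound the ground set. Theorem 4.1 gives $q=O_t(p^{1+1/t})$. Hence $1/\varepsilon'=O_t(p^4)$ and $q'=O_t(p^6)$. Both $k$ and $k'$ are at most $(2p)^{O_t(1)}\ln M$. Therefore
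$$\ln|E|\le(1+7/t)\,p\ln p+O_t(p)+2\ln\ln M.$$
Given $m$ and $n$, choose
$$p=\min\Big\{n,\Big\lfloor\frac{\ln m}{(1+8/t)\ln\ln m}\Big\rfloor\Big\}.$$
Then $\ln p\le\ln\ln m$, and both $p$ and $\ln\ln M$ are $o(\ln m)$. So $|E|\le m$ for large $m$, uniformly in $n$.

Pad the instance with worthless elements and with $n-p$ clients whose functions are zero. This does not change the ratio. Taking $t$ large in terms of $\delta$ completes the proof. $\square$

## B. Dense families of low and high sets

We prove Theorem 4.1. The value $h(S)$ will be the cheapest way to cover $S$, where a single element costs $1$ and a set $A_c$ with $c\in\mathcal L$ costs $\varepsilon k$. As in Balcan and Harvey (2018), overlaps are discounted to make the function submodular. We add intersections of up to $t$ such sets as further pieces, at geometrically decreasing prices. With these pieces available, only intersections of more than $t$ sets have to be smaller than their price.

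**Parameters.** Let $K_s=4^{t(s+1)+1}$ and $\eta=1/(6\cdot2^tK_t)$. Set
$$q=\lceil4\eta^{-2t^2}\varepsilon^{-1-1/t}\rceil,\qquad k=\lceil7t\,q^{2t-1}\ln M\rceil .$$
These satisfy the bounds in the theorem. For a set $\tau$ of words, let $A(\tau)=\bigcap_{c\in\tau}A_c$, with $A(\emptyset)=[k]\times[q]$.

Choose $M$ words independently and uniformly. For any $s$ of them with $2\le s\le2t$, the size of the intersection is binomial with mean $kq^{1-s}\ge7t\ln M$. By the Chernoff bound, it exceeds twice its mean with probability at most $M^{-7t/3}$. There are at most $M^{2t}$ such subsets. Hence there is a code $\mathcal C$ of $M$ words with
$$|A(\tau)|\le2kq^{1-|\tau|}\qquad(\tau\subseteq\mathcal C,\ 2\le|\tau|\le2t).$$
The words are distinct because $q>2$.

Define the *weight* $w(\tau)=k\,\varepsilon^{|\tau|}\eta^{\binom{|\tau|}2}$. It is nonincreasing in $|\tau|$, and
$$w(\rho\cup\tau)\,w(\rho\cap\tau)=\eta^{|\rho\setminus\tau|\,|\tau\setminus\rho|}\,w(\rho)\,w(\tau).\tag7$$
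Since $(1+1/t)(s-1)\ge s$ for $s>t$, the choice of $q$ gives
$$|A(\tau)|\le w(\tau)\qquad\text{if }t<|\tau|\le2t,\tag8$$
$$|A_c\cap A(\tau)|\le w(\tau)/2\qquad\text{if }1\le|\tau|\le t\text{ and }c\in\mathcal C\setminus\tau.\tag9$$

**Covers.** Fix $\mathcal L\subseteq\mathcal C$. A *term* is a subset of $\mathcal L$ of size at most $t$, possibly empty. A *cover* is a family $\mathcal J$ of terms that contains every term containing one of its members. Covers are closed under union and intersection.

Write $\min\mathcal J$ for the minimal members of $\mathcal J$, and ${\uparrow}\tau$ for the cover of all terms containing $\tau$. Let
$$A(\mathcal J)=\bigcup_{\tau\in\min\mathcal J}A(\tau),\qquad W(\mathcal J)=\sum_{\tau\in\min\mathcal J}w(\tau).$$
By downward induction on $|\tau|$, define real numbers $\mu(\tau)$ such that $\sum_{\rho\in{\uparrow}\tau}\mu(\rho)=w(\tau)-|A(\tau)|$ for every term $\tau$. Set
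$$\operatorname{cost}(\mathcal J)=|A(\mathcal J)|+\sum_{\rho\in\mathcal J}\mu(\rho).$$
The cover with no terms has cost $0$, and $\operatorname{cost}({\uparrow}\tau)=w(\tau)$. Moreover,
$$\operatorname{cost}(\mathcal J\cup\mathcal J')+\operatorname{cost}(\mathcal J\cap\mathcal J')=\operatorname{cost}(\mathcal J)+\operatorname{cost}(\mathcal J')-\big|(A(\mathcal J)\cap A(\mathcal J'))\setminus A(\mathcal J\cap\mathcal J')\big|.\tag{10}$$
Call $\mathcal J$ *$K$-light* if
$$\sum_{\tau\in\min\mathcal J,\ \tau\supseteq\rho}w(\tau)\le K\,w(\rho)\qquad\text{for every term }\rho.$$
Each ${\uparrow}\tau$ is $1$-light.

**Lemma B.1.** *Let $\mathcal J$ be $K$-light and $\mathcal J'$ be $K'$-light.*

1. *For every term $\rho$, we have $\sum_{\tau\in\min\mathcal J}w(\rho\cup\tau)\le2^tKw(\rho)$. If $\rho$ is incomparable with every $\tau\in\min\mathcal J$, the bound improves to $\eta2^tKw(\rho)$.*
2. *The cover $\mathcal J\cup\mathcal J'$ is $(K+K')$-light, and $\mathcal J\cap\mathcal J'$ is $4^tKK'$-light.*

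*Proof.* For part 1, group the terms $\tau$ by $\pi=\rho\cap\tau$. There are at most $2^t$ groups. By (7), $w(\rho\cup\tau)\le w(\rho)w(\tau)/w(\pi)$, with an extra factor $\eta$ if $\rho$ and $\tau$ are incomparable. The weights $w(\tau)$ within a group sum to at most $Kw(\pi)$.

For part 2, every minimal term of the union is minimal in $\mathcal J$ or in $\mathcal J'$. A minimal term of the intersection has the form $\tau\cup\tau'$ with $\tau\in\min\mathcal J$ and $\tau'\in\min\mathcal J'$. If it contains $\rho$, then it equals $(\rho\cup\tau)\cup\tau'$, and $\rho\cup\tau$ is a term. Apply part 1 to the sum over $\tau'$, and then to the sum over $\tau$. $\square$

**Lemma B.2 (Cost is nearly additive).** *Let $0\le s\le t+1$, and let $\mathcal J$ be a $K_s$-light cover whose terms all have size at least $s$. Let $\mathcal J^-$ be a cover with $\min\mathcal J^-\subseteq\min\mathcal J$, and put $\omega=W(\mathcal J)-W(\mathcal J^-)$. Then*
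$$\tfrac23\omega\le\operatorname{cost}(\mathcal J)-\operatorname{cost}(\mathcal J^-)\le\tfrac43\omega.$$
*In particular, $\frac23W(\mathcal J)\le\operatorname{cost}(\mathcal J)\le\frac43W(\mathcal J)$.*

*Proof.* We use downward induction on $s$. For $s=t+1$, the cover has no terms.

Let $s\le t$. Adding minimal terms one at a time, we may assume that $\min\mathcal J=\min\mathcal J^-\cup\{\rho\}$, where $\rho$ is incomparable with all members of $\min\mathcal J^-$. The cover $\mathcal H=\mathcal J^-\cap{\uparrow}\rho$ is $K_{s+1}$-light by Lemma B.1, and its terms strictly contain $\rho$. By induction,
$$0\le\operatorname{cost}(\mathcal H)\le2W(\mathcal H)\le2\sum_{\tau\in\min\mathcal J^-,\ |\rho\cup\tau|\le t}w(\rho\cup\tau).$$
An element of $(A(\mathcal J^-)\cap A(\rho))\setminus A(\mathcal H)$ lies in $A(\rho\cup\tau)$ for some $\tau\in\min\mathcal J^-$ with $|\rho\cup\tau|>t$. By (8), each such set has at most $w(\rho\cup\tau)$ elements. Now (10) and Lemma B.1 give
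$$\big|\operatorname{cost}(\mathcal J)-\operatorname{cost}(\mathcal J^-)-w(\rho)\big|\le2\sum_{\tau\in\min\mathcal J^-}w(\rho\cup\tau)\le2\eta2^tK_s\,w(\rho)\le\frac{w(\rho)}3.\qquad\square$$

The next step replaces many terms by a common subset, in the spirit of the approximation method of Razborov (1985).

**Lemma B.3 (Repair).** *Every $K_0$-light cover is contained in a $2$-light cover of no larger cost.*

*Proof.* Suppose that $\mathcal J$ is $K_0$-light but not $2$-light. Then, for some term $\rho$, the minimal terms containing $\rho$ have total weight $\omega>2w(\rho)$. There are at least three of them, so no minimal term is contained in $\rho$.

Let $\mathcal J^-$ be generated by the other minimal terms, and let $\mathcal J^+=\mathcal J^-\cup{\uparrow}\rho\supseteq\mathcal J$. Then $\min\mathcal J^+=\min\mathcal J^-\cup\{\rho\}$. The cover $\mathcal J^+$ is $K_0$-light, because any sum in the definition that gains $w(\rho)$ also loses $\omega$. By Lemma B.2 with $s=0$,
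$$\operatorname{cost}(\mathcal J^+)\le\operatorname{cost}(\mathcal J^-)+\tfrac43w(\rho)\le\operatorname{cost}(\mathcal J^-)+\tfrac23\omega\le\operatorname{cost}(\mathcal J).$$
The number of minimal terms has dropped, so repeating this operation ends in a $2$-light cover. $\square$

*Proof of Theorem 4.1.* Define
$$h(S)=\min_{\mathcal J\ 2\text{-light}}\Gamma(\mathcal J,S),\qquad \Gamma(\mathcal J,S)=\operatorname{cost}(\mathcal J)+|S\setminus A(\mathcal J)|=\sum_{\rho\in\mathcal J}\mu(\rho)+|S\cup A(\mathcal J)|.$$
The function $h$ is monotone, and it is nonnegative by Lemma B.2. The cover with no terms shows that $h(S)\le|S|$.

*Submodularity.* Let $\mathcal J$ and $\mathcal J'$ attain $h(S)$ and $h(S')$. We have $A(\mathcal J\cup\mathcal J')=A(\mathcal J)\cup A(\mathcal J')$ and $A(\mathcal J\cap\mathcal J')\subseteq A(\mathcal J)\cap A(\mathcal J')$. The second expression for $\Gamma$ therefore gives
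$$h(S)+h(S')\ge\Gamma(\mathcal J\cup\mathcal J',S\cup S')+\Gamma(\mathcal J\cap\mathcal J',S\cap S').$$
Both covers on the right are $K_0$-light by Lemma B.1, since $K_0=4^{t+1}$. Lemma B.3 enlarges them to $2$-light covers without increasing $\Gamma$. So the right side is at least $h(S\cup S')+h(S\cap S')$.

*Low sets.* For $c\in\mathcal L$, the cover ${\uparrow}\{c\}$ gives $h(A_c)\le w(\{c\})=\varepsilon k$.

*High sets.* Let $c\notin\mathcal L$, and let $\mathcal J$ be $2$-light. If $\mathcal J$ contains the empty term, its cost is $w(\emptyset)=k$. Otherwise, (9) and Lemma B.2 give $|A_c\cap A(\mathcal J)|\le W(\mathcal J)/2\le\operatorname{cost}(\mathcal J)$. In both cases $\Gamma(\mathcal J,A_c)\ge k$, and hence $h(A_c)=k$. $\square$
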